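# Learning Bounded-Degree Graphs from $n^{7/6+o(1)}$ Distance Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner knows the $n$ vertices of a hidden connected graph of bounded degree and may ask for the shortest-path distance between any two of them. How many queries are needed to recover the edges? The best bound in the literature is $n^{4/3+o(1)}$, achieved by a randomized algorithm, and it has been open whether a deterministic learner can achieve even $\widetilde O(n^{3/2})$. We answer this question with a deterministic algorithm that makes $n^{4/3+o(1)}$ queries. We also show that $D\cdot n^{1+o(1)}$ queries suffice deterministically for graphs of diameter $D$, which is almost linear for all expanders. Finally, we give a randomized algorithm that learns every connected bounded-degree graph with $n^{7/6+o(1)}$ queries. All three algorithms run in polynomial time.

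## 1 Introduction

Many structure learning problems ask for a sparse graph that can only be observed through pairwise measurements. Examples include phylogenetic trees, communication networks, and graphical models. When each measurement is expensive, the learner would like to choose a small number of pairs adaptively.

Reconstruction from distance queries is a basic model of this task (Reyzin & Srivastava, 2007). Querying every pair reveals the graph, and $\Omega(n^2)$ queries are necessary if the graph may be disconnected or have vertices of large degree. Research has therefore concentrated on connected graphs of bounded degree.

For these graphs, Kannan et al. (2018) gave a randomized algorithm with $\widetilde O(n^{3/2})$ queries, and Buraczewski & Gawrychowski (2026) recently lowered the bound to $n^{4/3+o(1)}$ in expectation. Two questions remain. The first is whether almost linearly many queries suffice. The second, recorded by Kaudan & Nayyeri (2026), is whether $\widetilde O(n^{3/2})$ queries suffice without randomness.

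### 1.1 Our Contributions

We settle the second question. A deterministic learner can recover every connected bounded-degree graph with $n^{4/3+o(1)}$ queries (Theorem 4.2), matching the best previous randomized exponent.

We also settle the first question for graphs of diameter $n^{o(1)}$. More generally, $D\cdot n^{1+o(1)}$ queries suffice deterministically for diameter $D$ (Theorem 4.1).

For arbitrary diameter we do not reach an almost linear bound, but we lower the randomized exponent from $4/3$ to $7/6$ (Theorem 4.3). The algorithm alternates between two tasks: listing the neighbors of a vertex, and taking one step along a shortest path. We show that a procedure for either task can be used to build a cheaper procedure for the other.

## 2 Related Work

**Reconstruction from Distances.** Near-linear algorithms are known for several bounded-degree classes, including chordal and outerplanar graphs (Kannan et al., 2018), random regular graphs (Mathieu & Zhou, 2023), and graphs of bounded treelength (Kaudan & Nayyeri, 2026). Even bounded-degree trees require $\Omega(n\log n)$ queries (Bastide & Groenland, 2023). Kannan et al. (2018) showed that a proposed graph can be *verified* with $n^{1+o(1)}$ queries. Thus a short certificate always exists, and the difficulty is finding one without knowing the graph.

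**Other Pairwise Queries.** Lugosi et al. (2021) learn graphical models from entries of the covariance matrix, and Bennett et al. (2025) study effective resistance queries. Our results concern shortest-path distance only.

**Techniques.** Our search trees and the bound on their size follow Indyk's (2001) data structure for near neighbors in $\ell_\infty$. Starting local search from the best point of a random sample is due to Aldous (1983). We also adapt the merge-and-rebuild method of Bentley & Saxe (1980) and the girth argument for greedy spanners (Althöfer et al., 1993). We prove the versions we need.

## 3 Background

Let $G=(V,E)$ be a connected, undirected, unweighted graph on $n$ vertices. Its maximum degree is at most a known constant $\Delta\ge2$. A ***query*** returns the distance $d(u,v)$ between two chosen vertices. Write $B(w,r)=\{v:d(w,v)\le r\}$, and let $\nu_U$ be the uniform distribution on a nonempty set $U\subseteq V$. Logarithms have base 2. We assume that $n$ is sufficiently large in terms of $\Delta$, since otherwise we can query every pair.

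**Parameters.** Throughout the paper,
$$
R=\lceil\sqrt{\log n}\,\rceil,\qquad \ell=2R+1,\qquad \beta=\Delta^{\ell+1},\qquad \alpha=\frac1{4\beta}.
$$
Every ball of radius $\ell$ has at most $\beta$ vertices. Define $\gamma>0$ by
$$
(1+\gamma)^R=\frac{\log(1/\alpha)}{\log(4/3)},
$$
so that $\gamma=O((\log R)/R)$. The notation $\widehat O(\cdot)$ hides a factor $2^{O(R\log R)}=n^{o(1)}$ that depends only on $n$ and $\Delta$. In particular, $\beta$, $1/\alpha$, and $n^\gamma$ are all $\widehat O(1)$.

**Oracles.** We use distance queries to simulate two other kinds of access to $G$. A ***neighbor oracle*** takes a vertex and returns all of its neighbors. A ***step oracle*** takes distinct vertices $x,z$ and returns a neighbor of $x$ that is closer to $z$.

An oracle has ***cost*** $\mu\ge1$ if each call makes $\widehat O(\mu)$ queries. Some oracles also perform ***maintenance***, meaning set-up and occasional rebuilding, which we count separately over their whole lifetime. A neighbor oracle gives a step oracle of the same cost, using at most $\Delta+1$ more queries per call.

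**Sketches.** A ***sketch*** of $U$ is a probability distribution $Z$ on $U$ such that $|Z(B)-\nu_U(B)|\le\alpha$ for every ball $B$. For example, $\nu_U$ is a sketch. The ***median radius*** of a vertex $w$ is
$$
\rho_Z(w)=\min\{r: Z(B(w,r))\ge 1/2\}.
$$
It is a nonnegative integer, and $|\rho_Z(w)-\rho_Z(w')|\le d(w,w')$.

## 4 Reconstruction with Search Trees

In this section, we state our results and explain how they fit together. The proofs are in the appendices.

### 4.1 Splitters

Adjacent vertices have almost the same distance to any third vertex. A vertex whose distances to $U$ vary widely can therefore narrow the search for neighbors in $U$. We call $w\in V$ a ***splitter*** for $U$ if, for some integer $r\ge0$,
$$
\nu_U(B(w,r))\ge\alpha\qquad\text{and}\qquad \nu_U(B(w,r+2R))\le 3/4.
$$

**Lemma 4.1.** *Given a splitter $w$ for $U$, we can use $|U|$ queries to find an integer $s$ such that the sets*
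$$
U_{\rm in}=U\cap B(w,s+1),\qquad U_{\rm out}=U\setminus B(w,s-1)
$$
*each have size at most $(1-\alpha)|U|$ and satisfy*
$$
|U_{\rm in}|^{1+\gamma}+|U_{\rm out}|^{1+\gamma}\le |U|^{1+\gamma}.
$$

If $d(x,w)\le s$, all neighbors of $x$ in $U$ belong to $U_{\rm in}$. Otherwise, they all belong to $U_{\rm out}$. Repeated splitting gives a search tree that locates the neighbors of any vertex, and the last inequality keeps its total size almost linear.

A splitter need not belong to $U$ or lie near it. We find one by local search on the median radius.

**Lemma 4.2.** *Let $|U|>1/\alpha$, and let $Z$ be a sketch of $U$ supported on $m$ vertices. Given $w\in V$, we can find either a splitter for $U$ or a vertex $w'$ with $\rho_Z(w')<\rho_Z(w)$. This takes $\widehat O(m)$ queries, together with either $\beta$ calls to a neighbor oracle or $\ell m$ calls to a step oracle.*

We call one application of Lemma 4.2 a ***move***. Both lemmas are proved in Appendix A.

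### 4.2 Deterministic Reconstruction

Finding splitters requires a neighbor oracle, which is what the search tree is meant to provide. We resolve this by building the oracles in stages. A tree with leaves of size at most $\mu$ needs only $\widehat O(n/\mu)$ splitters, so we can afford to build it with an oracle of cost $2\mu$. The number of moves per splitter is at most the diameter plus one.

**Theorem 4.1.** *There is a deterministic algorithm that reconstructs $G$ with $\widehat O(nD)$ queries, where $D$ is the diameter of $G$. The algorithm does not need to know $D$.*

Bounded-degree expanders have logarithmic diameter, so all of them can be learned with $n^{1+o(1)}$ queries.

When the diameter is large, we need a better starting point for local search. We obtain one by partitioning the graph into about $n^{2/3}$ sets of radius $O(n^{1/3})$ and querying all pairs of their centers.

**Theorem 4.2.** *There is a deterministic algorithm that reconstructs $G$ with $\widehat O(n^{4/3})$ queries.*

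Both theorems are proved in Appendix B.

### 4.3 Randomized Reconstruction

The randomized algorithm first learns a spanning tree with $O(n\log^2 n)$ queries (Lemma C.1). It then combines three tools. Their guarantees hold with probability at least $1-n^{-5}$, even when calls are chosen adaptively.

The first tool finds neighbors among vertices already known to be nearby. Its cost does not depend on how many such vertices there are.

**Lemma 4.3 (Local index).** *Let $\sigma\ge1$ and $t\ge1/\alpha$, and suppose a step oracle is available. There is a data structure that takes a vertex $x$ and a given set $Y\subseteq B(x,\sigma)$, and returns all neighbors of $x$ in $Y$ using $\widehat O(t)$ queries. Its maintenance uses $\widehat O(n\sigma/t)$ step calls and $\widehat O(n+n\sigma/t)$ other queries.*

The second tool turns steps into neighbor lists. It divides the spanning tree into connected patches of size about $\lambda$. All searches on one level of a search tree share a sample of patches, from which they choose their starting points.

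**Lemma 4.4.** *Suppose a spanning tree of $G$ and a step oracle are available. Let $\mu>2/\alpha$, and let $\lambda,k$ be positive integers with $\Delta k\lambda\le n$. There is a neighbor oracle of cost $\mu$ whose maintenance uses*
$$
\widehat O\!\left(\frac{n(\lambda+k)}{\mu}\right)\ \text{step calls and}\quad
\widehat O\!\left(n+\frac{nk\lambda}{\mu}+\frac{n^2}{\mu k\lambda^2}\right)\ \text{other queries}.
$$

The third tool goes in the opposite direction. We pay for each newly found edge in proportion to the distance between its endpoints in the subgraph learned so far. Only $O(n\log n/\sigma)$ edges can have this distance greater than $\sigma$ when they are added, so expensive steps are rare.

**Lemma 4.5.** *Let $K$ be a power of two with $1/\alpha\le K\le n$. Given a spanning tree of $G$ and a neighbor oracle of cost $K^2$, we can answer any $q$ step calls with $O(q)+\widehat O(nK)$ queries in total. This count excludes only the maintenance of the given oracle.*

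Take $K\approx n^{1/6}$. Repeated use of Lemma 4.4 lowers the cost of neighbor lists to $K^2$. Lemma 4.5 then makes steps almost free. A final use of Lemma 4.4, with larger patches, lowers the cost of neighbor lists to $K$.

**Theorem 4.3.** *There is a randomized algorithm that, with probability at least $1-1/n$, reconstructs $G$ with $\widehat O(n^{7/6})$ queries.*

The proofs for this subsection are in Appendix C.

**Runtime.** Between queries, the algorithms only sample, sort, count, and search explicitly stored graphs of polynomial size. They therefore run in polynomial time.

## 5 Conclusion

We showed that connected bounded-degree graphs can be learned with $n^{4/3+o(1)}$ distance queries deterministically and $n^{7/6+o(1)}$ with randomness. Whether $n^{1+o(1)}$ queries always suffice remains open. By Theorem 4.1, a family requiring $n^{1+c}$ queries must contain graphs of diameter at least $n^{c-o(1)}$.

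## Appendix A: Splitters and Search Trees

### A.1 Proof of Lemma 4.1

Query $w$ against every vertex of $U$, and find a radius $r$ as in the definition of a splitter. Let $p_i=\nu_U(B(w,r+2i))$, so that $\alpha\le p_0\le\dots\le p_R\le3/4$. Then
$$
\prod_{i=0}^{R-1}\frac{\log(1/p_i)}{\log(1/p_{i+1})}
=\frac{\log(1/p_0)}{\log(1/p_R)}\le(1+\gamma)^R.
$$
Some factor is at most $1+\gamma$. For that index, $p_{i+1}^{1+\gamma}\le p_i$.

Set $s=r+2i+1$. The sets $U_{\rm in}$ and $U_{\rm out}$ contain fractions $p_{i+1}$ and $1-p_i$ of $U$. Both fractions are at most $1-\alpha$, and
$$
p_{i+1}^{1+\gamma}+(1-p_i)^{1+\gamma}\le p_i+(1-p_i)=1.\qquad\blacksquare
$$

### A.2 Proof of Lemma 4.2

We first find a set $W\subseteq B(w,\ell)$ with the following property: for each $z$ in the support of $Z$, some $y\in W$ satisfies
$$
d(y,z)=\max\{0,\ d(w,z)-\ell\}.
$$
With a neighbor oracle, take $W=B(w,\ell)$, found by breadth-first search in at most $\beta$ calls. With a step oracle, walk from $w$ toward each $z$ for $\ell$ steps, stopping early on reaching $z$, and collect the endpoints. In both cases $|W|\le\beta$. Query $W\cup\{w\}$ against the support of $Z$.

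Let $\rho=\rho_Z(w)$. Since $\nu_U(B(w,\rho))\ge1/2-\alpha\ge1/4$ and $|U|>4\beta$, this ball has more than $\beta$ vertices. Hence $\rho>\ell$.

The balls $B(y,\rho-\ell)$ for $y\in W$ cover the part of the support that lies in $B(w,\rho)$. We can therefore choose $w'\in W$ with
$$
Z(B(w',\rho-\ell))\ge\frac1{2\beta}=2\alpha.
$$
If $\rho_Z(w')<\rho$, we are done. Otherwise $Z(B(w',\rho-1))<1/2$. As $Z$ is a sketch,
$$
\nu_U(B(w',\rho-\ell))\ge\alpha,\qquad \nu_U(B(w',\rho-1))\le\tfrac12+\alpha\le\tfrac34.
$$
The two radii differ by $2R$, so $w'$ is a splitter. $\blacksquare$

### A.3 Search Trees

A ***search tree*** on $P\subseteq V$ is a binary tree whose root holds $P$. Each node may first set aside some of its vertices. It then either becomes a leaf, or splits the remaining set by Lemma 4.1 and passes $U_{\rm in}$ and $U_{\rm out}$ to its children. To ***route*** a vertex $x\in V$, start at the root and move to the first child if $d(x,w)\le s$, and to the second otherwise.

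**Lemma A.1.** *A search tree on $P$ has depth $\widehat O(1)$, and the sizes of its sets sum to $\widehat O(|P|)$. Every neighbor of $x$ in $P$ is either set aside along the route of $x$ or held by the leaf where that route ends.*

*Proof.* A node at depth $i$ holds at most $(1-\alpha)^i n$ vertices, so the depth is $O(\alpha^{-1}\log n)$. By Lemma 4.1 and induction, the sets at any one depth satisfy
$$
\sum_U|U|\le\sum_U|U|^{1+\gamma}\le|P|^{1+\gamma}\le n^\gamma|P|.
$$
Summing over depths proves the size bound.

Let $y$ be adjacent to $x$. If $d(x,w)\le s$, then $d(y,w)\le s+1$. If $d(x,w)\ge s+1$, then $d(y,w)\ge s$. Thus, whenever $y$ belongs to a set being split, it belongs to the child chosen by $x$. $\blacksquare$

A search tree has ***leaf size*** $t$ if nothing is set aside and a node is split exactly when it holds more than $t$ vertices. By Lemma A.1, such a tree has $\widehat O(|P|/t)$ split nodes. Routing $x$ and querying it against its leaf finds all neighbors of $x$ in $P$ with $\widehat O(t)$ queries.

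## Appendix B: Deterministic Reconstruction

### B.1 Preliminaries: Cones

Fix a root $o$ and query the ***depth*** $d(o,v)$ of every vertex. Write $u\preceq v$ if
$$
d(o,v)=d(o,u)+d(u,v).
$$
This can be tested with one query. By the triangle inequality, $\preceq$ is a partial order. Moreover, if $u\preceq v$, then every $y$ on a shortest path from $u$ to $v$ satisfies $u\preceq y\preceq v$.

A ***cone*** is a set $A$ that has a least element, called its ***apex***, and contains every $y$ with $u\preceq y\preceq v$ for some $u,v\in A$. The set $V$ is a cone with apex $o$. For $w\in A$, let
$$
A_w=\{v\in A:w\preceq v\}.
$$
If $w$ is not the apex, transitivity shows that $A_w$ is a cone with apex $w$ and that $A\setminus A_w$ is a cone with the original apex. We call this operation ***cutting*** $A$ at $w$.

A ***child*** of $u\in A$ is a neighbor $w\in A$ with $u\preceq w$. There are at most $\Delta$ children, and their sets $A_w$ cover $A_u\setminus\{u\}$.

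**Lemma B.1.** *Let $M\subseteq V$, and let $A$ be a cone with $a=|A\cap M|\ge2$. Call $u\in A$ heavy if $|A_u\cap M|>a/2$. A heavy vertex with no heavy child has a child $w$ satisfying*
$$
\frac a{3\Delta}\le|A_w\cap M|\le\frac a2.
$$

*Proof.* The sets $A_w$ of its children together contain at least $\lfloor a/2\rfloor\ge a/3$ vertices of $M$. Take the child whose set contains the most. $\blacksquare$

The apex is heavy, so a deepest heavy vertex exists and satisfies the hypothesis of Lemma B.1.

**Lemma B.2.** *For an integer $1\le\lambda\le n$, we can deterministically partition $V$ into at most $n/\lambda$ cones, each contained in the ball of radius $2\lambda$ about its apex, using $O(n^2/\lambda^2+n\lambda\log n)$ queries.*

*Proof.* Group the vertices by depth modulo $\lambda$, and let $M$ be the smallest of the $\lambda$ classes. Then $|M|\le n/\lambda$. Query all pairs in $M$. Starting from $V$, we cut each cone $A$ with $|A\cap M|\ge2$ as follows.

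The queries already made identify a deepest heavy vertex among the apex and $A\cap M$. From this vertex, move to a heavy child for as long as one exists. Each step increases depth by one. There are fewer than $\lambda$ steps, since otherwise we would encounter a deeper heavy vertex of $M$.

We can find the children of a vertex and all of their sets $A_w$ with $(\Delta+1)|A|$ queries. Thus $O(\lambda|A|)$ queries find the vertex $w$ of Lemma B.1, and we cut there.

Each resulting cone contains at least one vertex of $A\cap M$, and at most a fraction $1-1/(3\Delta)$ of them. The recursion has depth $O(\log n)$, and the cones at each level are disjoint. This proves the query bound and shows that there are at most $\max\{1,|M|\}$ final cones.

A final cone contains at most one vertex of $M$. A shortest path from its apex to any of its vertices stays in the cone and has consecutive depths. Such a path has fewer than $2\lambda$ vertices. $\blacksquare$

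### B.2 Proof of Theorem 4.1

Let $\mu_j=2^j/\alpha$, and let $J$ be the least nonnegative integer with $\mu_J\ge n$. For $j=J,J-1,\ldots,0$, we build a search tree on $V$ with leaf size $\mu_j$. The first tree is a single leaf.

To build tree $j<J$, use tree $j+1$ as a neighbor oracle of cost $2\mu_j$. At a node holding $U$ with $|U|>\mu_j$, take $Z=\nu_U$, choose a starting vertex, and make moves until a splitter is found. By Lemma 4.2, each move costs
$$
\widehat O(|U|+\mu_j)=\widehat O(|U|)
$$
queries. If every search takes at most $L$ moves, Lemma A.1 shows that the tree costs $\widehat O(nL)$ queries.

There are $O(\log n)$ trees. The last is a neighbor oracle of cost $1/\alpha$, and calling it at every vertex reconstructs $G$. The total is $\widehat O(nL)$.

The median radius is an integer between $0$ and $D$, and it decreases on every move that does not find a splitter. Hence $L\le D+1$ for any choice of starting vertices. $\blacksquare$

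### B.3 Proof of Theorem 4.2

Apply Lemma B.2 with $\lambda=\lceil n^{1/3}\rceil$, and query all pairs of apexes. This takes $O(n^{4/3}\log n)$ queries. We now run the algorithm of Appendix B.2 with particular starting vertices.

Fix $U$ and let $Z=\nu_U$. Replacing each vertex of $U$ by its apex changes its distance to any vertex by at most $2\lambda$. We can therefore estimate $\rho_Z$ at every apex to within $2\lambda$, with no further queries. Start from the apex with the smallest estimate.

Let $\rho^*=\min_v\rho_Z(v)$. The apex of the cone containing a minimizer has median radius at most $\rho^*+2\lambda$. The chosen apex thus has median radius at most $\rho^*+6\lambda$. It follows that $L\le6\lambda+1$, and the total is $\widehat O(n^{4/3})$. $\blacksquare$

## Appendix C: Randomized Reconstruction

### C.1 Preliminaries

All samples use fresh randomness, and $C$ denotes a sufficiently large constant. Each sampling assertion below fails with probability at most $n^{-10}$, conditional on the preceding choices. Each data structure relies on $\widehat O(n)$ such assertions over its lifetime, so a union bound gives the probabilities stated in Section 4.3.

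There are at most $n^2$ distinct balls in $G$. By Hoeffding's inequality, the empirical distribution of $\lceil C\alpha^{-2}\log n\rceil$ uniform samples from $U$ is within $\alpha/2$ of $\nu_U$ on all of them. In particular, we can draw a sketch with support size $\widehat O(1)$.

**Lemma C.1.** *With probability at least $1-n^{-5}$, we can find a spanning tree of $G$ with $O(n\log^2n)$ queries.*

*Proof.* We cut $V$ into singleton cones. For a cone $A$ with $|A|\ge2$, sample $O(\log n)$ vertices and query each against all of $A$. This estimates every fraction $|A_w|/|A|$ to within $1/(12\Delta)$.

By Lemma B.1 with $M=V$, some estimate lies between $1/(4\Delta)$ and $1/2+1/(12\Delta)$. Choose any such $w$. Its true fraction lies between $1/(6\Delta)$ and $2/3$, so it is not the apex. Query $w$ against $A$ and cut at $w$. Also record an edge from $w$ to a vertex of smaller depth. Such a neighbor lies in $A$, on a shortest path from the apex to $w$.

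The recursion has $O(\log n)$ levels, each costing $O(n\log n)$ queries. Every vertex other than $o$ becomes an apex exactly once and receives one edge toward the root. These edges form a spanning tree. $\blacksquare$

**Patches.** Given a rooted spanning tree and a positive integer $\lambda$, repeatedly remove the subtree of a deepest vertex whose remaining subtree has at least $\lambda$ vertices. Each removed subtree has at most $1+\Delta(\lambda-1)\le\Delta\lambda$ vertices. Together with the final remainder, this partitions $V$ into at most $n/\lambda+1$ connected sets, each of size at most $\Delta\lambda$. We call them ***$\lambda$-patches*** and fix a representative in each.

**Lemma C.2.** *Start with a spanning tree $H$ of $G$ and add edges of $G$ one at a time. For $1\le\sigma\le n$, only $O(n\log n/\sigma)$ edges have endpoints at $H$-distance greater than $\sigma$ just before they are added.*

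*Proof.* Let $g=2\lceil\log n\rceil+1$. If $\sigma<\Delta g$, the claim follows from $|E|\le\Delta n/2$. Otherwise, take the $\lambda$-patches of the initial tree for $\lambda=\lfloor\sigma/(\Delta g)\rfloor$. The edges being counted form a multigraph on these patches.

Suppose it has a cycle of length $j\le g$, allowing loops and parallel edges. Just before the last edge of this cycle was added, its endpoints were connected through $j$ patches and the other $j-1$ edges. Their $H$-distance was less than $j\Delta\lambda\le\sigma$, a contradiction.

A graph with minimum degree at least three and no cycle of length at most $g$ has more than $2^{\lceil\log n\rceil}\ge n$ vertices. Therefore every nonempty subgraph of our multigraph has a vertex of degree at most two. Deleting such vertices one at a time shows that it has at most $2(n/\lambda+1)=O(n\log n/\sigma)$ edges. $\blacksquare$

### C.2 Proof of Lemma 4.3

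Let $b=2^R$. We maintain a partition of $V$ into groups, each with a search tree of leaf size $t$. A group of rank $j$ has $b^j$ vertices, whose pairwise distances in $G$ are at most
$$
D_j=(2^{j+1}-2)\sigma.
$$
Initially, all groups are singletons of rank zero. Ranks never exceed $(\log n)/R\le R$, so $D_j=\widehat O(\sigma)$.

On a request $(x,Y)$, repeat the following while possible. Choose $b$ groups of the same rank $j$ that all meet $Y$, merge them into a group of rank $j+1$, and build its search tree. Since $Y\subseteq B(x,\sigma)$, distances within the new group are at most $2D_j+2\sigma=D_{j+1}$.

When merging stops, fewer than $b(R+1)$ groups meet $Y$. Search each of their trees for neighbors of $x$, and return those in $Y$. This takes $\widehat O(t)$ queries.

It remains to bound the maintenance. To split a set $U$ in the tree of a group $P$ of rank $j$, draw a sketch of support size $\widehat O(1)$ and start from any vertex of $U$. Its median radius is at most $D_j$, so $\widehat O(\sigma)$ moves find a splitter. Each move takes $\widehat O(1)$ step calls and queries.

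By Lemma A.1, the whole tree takes $\widehat O(|P|\sigma/t)$ step calls and $\widehat O(|P|+|P|\sigma/t)$ other queries. Each vertex takes part in at most $R$ merges. Summing over all groups proves the lemma. $\blacksquare$

### C.3 Proof of Lemma 4.4

We build a search tree that reports a short list of $\lambda$-patches containing the neighbors of any vertex. A local index then finds the neighbors within those patches.

**The tree.** Call a nonempty set $U$ *spread* if every patch contains at most $2|U|/\mu$ of its vertices. A spread set has size at least $\mu/2>1/\alpha$.

The root holds $V$. At each node, repeat the following while its set $U$ is nonempty and not spread. Record all patches containing more than $|U|/\mu$ vertices of $U$, and set those vertices aside.

Each repetition records fewer than $\mu$ patches. If another repetition is needed, then $|U|$ has decreased by more than half. Thus each node records $O(\mu\log n)$ patches.

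If the remaining set is empty, the node is a leaf. Otherwise we split it. By Lemma A.1, there are $\widehat O(n/\mu)$ split nodes. We build the tree one level at a time, as follows.

**Shared sketches.** After the spread sets at the current level have been determined, sample each patch independently with probability
$$
p=\min\{1,\ C\alpha^{-2}\mu^{-1}\log n\}.
$$
Call the sampled family $\mathcal P$. For a spread set $U$, let $U'$ be the part of $U$ covered by $\mathcal P$.

For a ball $B$, the variable $X_B=|U'\cap B|/(p|U|)$ has mean $\nu_U(B)$. It is a sum of independent terms in $[0,2/(p\mu)]$, and its variance is at most $2/(p\mu)$. Bernstein's inequality and a union bound give
$$
|X_B-\nu_U(B)|\le\alpha/8
$$
for every ball, including $B=V$. If $p=1$, this holds with no error.

Hence $U'$ is nonempty, and $\nu_{U'}(B)=X_B/X_V$ is within $\alpha/2$ of $\nu_U(B)$. Sampling $\widehat O(1)$ vertices from $U'$ now gives a sketch $Z$ of $U$ supported in the patches of $\mathcal P$.

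**Starting vertices.** Draw a second family $\mathcal S$, including each patch independently with probability $\min\{1,Ck^{-1}\log n\}$. Query every representative of $\mathcal S$ against every representative of $\mathcal P$. By Chernoff bounds on the two sample sizes, this takes
$$
\widehat O\!\left(\Big(1+\frac n{\mu\lambda}\Big)\Big(1+\frac n{k\lambda}\Big)\right)
=\widehat O\!\left(n+\frac{n^2}{\mu k\lambda^2}\right)\tag{1}
$$
queries for the entire level.

For each sketch $Z$, these queries estimate $\rho_Z$ at every representative of $\mathcal S$ to within $\Delta\lambda$. Let $w_0$ have the smallest estimate. We claim that the set
$$
F=\{v:\rho_Z(v)<\rho_Z(w_0)-3\Delta\lambda\}
$$
meets fewer than $k$ patches.

There are at least $n/(\Delta\lambda)\ge k$ patches. Order them by their minimum value of $\rho_Z$, breaking ties in a fixed way. This order is independent of $\mathcal S$, so $\mathcal S$ contains one of the first $k$ patches, say $Q$.

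The representative of $Q$ has median radius at most $\min_Q\rho_Z+\Delta\lambda$. Allowing for the two estimation errors,
$$
\rho_Z(w_0)\le\min_Q\rho_Z+3\Delta\lambda.
$$
Every patch that meets $F$ therefore precedes $Q$, proving the claim.

**Finding splitters.** Starting from $w_0$, make up to $3\Delta\lambda+1$ moves. If no splitter has been found, the current vertex belongs to $F$.

From then on, precede each move by a jump to a minimizer of $\rho_Z$ in the current patch. A jump takes $\widehat O(\lambda)$ queries. If the following move does not find a splitter, it reaches a value smaller than every value in that patch, so the patch is never visited again. All vertices visited lie in $F$. Thus fewer than $k$ further moves are needed.

Splitting $U$ takes $\widehat O(\lambda+k)$ step calls and $\widehat O(|U|+k\lambda)$ other queries. Summing over split nodes, and adding (1) for each of the $\widehat O(1)$ levels, gives the bounds in the lemma.

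**Answering calls.** Given $x$, route it through the tree and collect the recorded patches. There are $\widehat O(\mu)$ of them. By Lemma A.1, they contain every neighbor of $x$, since nothing remains at a leaf.

Query $x$ against their representatives. Let $Y$ be the union of those patches whose representative is within distance $\Delta\lambda$ of $x$. Then $Y$ contains every neighbor of $x$, and $Y\subseteq B(x,2\Delta\lambda)$.

Pass $(x,Y)$ to a local index with $\sigma=2\Delta\lambda$ and $t=\mu$, using the same index for all calls. By Lemma 4.3, it returns the neighbors with $\widehat O(\mu)$ queries. Its maintenance takes $\widehat O(n\lambda/\mu)$ step calls and $\widehat O(n+n\lambda/\mu)$ other queries, which are within the stated bounds. $\blacksquare$

### C.4 Proof of Lemma 4.5

Maintain a known subgraph $H$, initially the spanning tree. For each $\sigma\in\{2,4,\ldots,K\}$, keep a local index with parameters $\sigma$ and $t=K\sigma$. These indices obtain their own steps from the given neighbor oracle. By Lemma 4.3, each makes $\widehat O(n/K)$ step calls of cost $K^2$ and $\widehat O(n)$ other queries. Their total maintenance is $\widehat O(nK)$.

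To step from $x$ toward $z$, try the following in order, stopping as soon as a neighbor closer to $z$ is found.

1. Check the neighbors of $x$ in $H$.
2. For $\sigma=2,4,\ldots,K$, use index $\sigma$ to list and check the neighbors of $x$ in $Y_\sigma=\{y:d_H(x,y)\le\sigma\}$.
3. Use the given oracle to list and check all neighbors of $x$.

The requests in step 2 are valid because $H\subseteq G$ implies $Y_\sigma\subseteq B(x,\sigma)$. If the answer $y$ is found in step 2 or 3, add the single edge $xy$ to $H$.

Step 1 takes $O(1)$ queries per call.

A call ending at scale $\sigma$ in step 2 takes $\widehat O(K\sigma)$ queries. Its answer satisfied $d_H(x,y)>\sigma/2$, since otherwise it would have been found earlier. By Lemma C.2, there are $O(n\log n/\sigma)$ such calls. Each of the $O(\log n)$ scales therefore contributes $\widehat O(nK)$ queries.

A call ending in step 3 takes $\widehat O(K^2)$ queries, and its answer satisfied $d_H(x,y)>K$. There are $O(n\log n/K)$ such calls, which again contribute $\widehat O(nK)$. $\blacksquare$

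### C.5 Proof of Theorem 4.3

Let $K$ be the power of two in $[n^{1/6},2n^{1/6})$, so that $n^2/K^5\le nK$. For large $n$, we have $K>2/\alpha$ and $\Delta K^2\le n$. Find a spanning tree by Lemma C.1. The rest of the algorithm has three phases.

**Phase 1: neighbor lists of cost $K^2$.** Let $\mu_j=2^jK^2$. For the least $j$ with $\mu_j\ge n$, querying a vertex against all of $V$ is a neighbor oracle of cost $\mu_j$.

For each smaller $j$, down to zero, apply Lemma 4.4 with $\mu=\mu_j$ and $\lambda=k=K$. Answer its step calls with the oracle of cost $\mu_{j+1}=2\mu_j$. Including these calls, the lifetime maintenance of oracle $j$ takes
$$
\widehat O\!\left(\frac{nK}{\mu_j}\cdot2\mu_j+n+\frac{nK^2}{\mu_j}+\frac{n^2}{\mu_jK^3}\right)=\widehat O(nK)
$$
queries, since $\mu_j\ge K^2$.

All of these oracles remain available throughout the algorithm. Oracle $j$ calls oracle $j+1$ only for maintenance, and each maintenance bound holds regardless of the number of calls received. The $O(\log n)$ bounds therefore add, and their hidden factors do not multiply.

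**Phase 2: cheap steps.** Apply Lemma 4.5 to the oracle of cost $K^2$. Any $q$ further step calls now take $O(q)+\widehat O(nK)$ queries in total.

**Phase 3: neighbor lists of cost $K$.** Apply Lemma 4.4 with $\mu=K$, $\lambda=K^2$, and $k=1$, using the step oracle of Phase 2. Its maintenance makes $\widehat O(nK)$ step calls and
$$
\widehat O\!\left(n+nK+\frac{n^2}{K^5}\right)=\widehat O(nK)
$$
other queries. Calling the resulting oracle at every vertex recovers all edges with another $\widehat O(nK)$ queries.

The total is $\widehat O(nK)=\widehat O(n^{7/6})$. We used $O(\log n)$ randomized constructions, each failing with probability at most $n^{-5}$, so the algorithm succeeds with probability at least $1-1/n$. $\blacksquare$
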